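# Chaotic attractors with inverse-polynomial probability in near-critical random recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly connected firing-rate networks are the standard model of internally generated chaos in neural circuits. The evidence for their chaotic attractors comes from simulations and from mean-field theory, which sends the size $N$ to infinity before time. Neither shows that a finite noiseless network stays chaotic forever.

Here we prove that this happens with at least inverse-polynomial probability. We treat the continuous-time $\tanh$ network with independent Gaussian weights, self-couplings included, at coupling strength $1\le g\le 1+N^{-1/4-\delta}$. For each fixed $m$, with such a probability, an open set of initial conditions has $m$ positive Lyapunov exponents, and almost all of them have positive entropy rate. Along a suitable sequence $g=1+N^{-1/4-o(1)}$ the probability is $N^{-o(1)}$. Moreover, with probability tending to one, such an attractor can be created by a weight change of bounded rank whose total size is that of one synapse, up to a logarithm. The same two statements hold for the emulation of any smooth flow on a trapping region.

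The mechanism is a competition among the leading eigenmodes, which we reduce to a replicator equation. We do not prove that chaos is typical, and fixed $g>1$ is not covered.

## I. Author Summary for Kids

A big network of brain cells that is just waking up is like a room full of bells, each with its own note. There is only so much loudness to share, so the bells compete. Sometimes a few are almost equally strong. I show that they can then take turns forever, in an order that the tiniest nudge would change. By adjusting the wires very slightly, you can even choose the rules of their game.

## II. Introduction

A central goal in the theory of recurrent networks is to understand their attractors. Sompolinsky, Crisanti and Sommers found by dynamic mean-field theory that a random rate network becomes chaotic at $g=1$ [1]. Engelken, Wolf and Abbott computed its full Lyapunov spectrum numerically and obtained entropy rates and attractor dimensions from it [2]. Large-$N$ theories of this spectrum have since been developed [3,4].

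Lyapunov exponents and entropy rates are infinite-time properties of one network. Mean-field theory does not determine them rigorously, because irregular activity could be a long transient. Finite size matters most near onset. There, equilibria, cycles and chaos all occur [5,6]. Engelken *et al.* found that the coupling at which chaos appears varies widely between realizations [2]. This raises the question of which features of the connectivity make a particular network chaotic.

Here we identify a sufficient mechanism. When several leading eigenvalues have nearly equal real parts, the intensities of their modes follow a replicator equation for all time. Its payoff matrix is set by overlaps between eigenvectors. Any prescribed payoff matrix occurs approximately, up to scale, with inverse-polynomial probability. This yields chaotic attractors with an open basin, without noise and without an exchange of limits.

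## III. Model

We study
$$\dot h=-h+gW\tanh(h),\qquad h\in\mathbb R^N,\tag{1}$$
with independent $W_{ij}\sim\mathcal N(0,1/N)$. Unlike [2], we keep the diagonal entries. Throughout, $\delta\in(0,1/4]$ is fixed, $g=g_N$ is deterministic, and
$$1\le g\le 1+N^{-1/4-\delta},\qquad \beta:=N^{1/4}(g-1)+N^{-1/4}\le 2N^{-\delta}.\tag{2}$$

The $m$th Lyapunov exponent $\lambda_m$ of a trajectory is the lower limit of $t^{-1}$ times the logarithm of the $m$th singular value of $\partial h(t)/\partial h(0)$. Its *limit measures* are the weak accumulation points of $t^{-1}\int_0^t\delta_{h(t')}dt'$.

We call the network **$(m,\lambda)$-chaotic** if there is a nonempty open set $\mathcal U$ of initial conditions with two properties:

- $\lambda_m\ge\lambda$ for every initial condition in $\mathcal U$.
- For Lebesgue-almost every one, all limit measures have Kolmogorov–Sinai entropy rate at least $m\lambda$.

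On $\mathbb C^N$ we use the bilinear form $\langle x,y\rangle=N^{-1}\sum x_iy_i$ and the norm $\|x\|^2=\langle x,\bar x\rangle$. The Euclidean norm is $|x|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Frobenius norm. Products of vectors are entrywise.

## IV. Attractors of networks near onset

### 1. Chaos on an open set of initial conditions

**Theorem 1.** For every $m\ge1$ there is an integer $k$ with the following property. Assume (2), fix $\nu>0$, and put $\lambda=\beta N^{-1/2-\nu}$.

(a) For large $N$, the network is $(m,\lambda)$-chaotic with probability at least $\beta^{k-1}N^{-\nu}$.

(b) With probability tending to one, there is a matrix $E$ of rank at most $2k$, with $\|E\|_2\le N^{-1/2}\log N$, such that the network with weights $W+E$ is $(m,\lambda)$-chaotic.

At $g=1+N^{-1/4-\delta}$, the choice $\nu=\delta$ gives probability at least $N^{-k\delta}$. A diagonal argument therefore gives sequences $m_N\to\infty$ and $g_N=1+N^{-1/4-o(1)}$ for which an open set with $m_N$ positive exponents exists with probability $N^{-o(1)}$.

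### 2. Emulation of prescribed dynamics

A **target** is a smooth compactly supported vector field on $\mathbb R^d$, with time-one map $\Psi$, together with a nonempty compact set $U$ such that $\Psi(U)\subset\operatorname{int}U$.

The network **emulates** the target with tolerance $\kappa$ and time unit $\tau$ if there are an open set $\mathcal U$ and a smooth readout $\pi$ with $\pi(\mathcal U)=\operatorname{int}U$ such that, for every trajectory starting in $\mathcal U$, the points $u_j=\pi(h(j\tau))$ satisfy
$$u_j\in U,\qquad |u_{j+1}-\Psi(u_j)|<\kappa\qquad\text{for all }j\ge0 .$$

**Theorem 2.** For every target and every $\kappa>0$ there is an integer $k$ such that, under (2) and for every fixed $\nu>0$, statements (a) and (b) hold with "is $(m,\lambda)$-chaotic" replaced by "emulates the target with tolerance $\kappa$ and some time unit $\tau\le N^{1/2+\nu}/\beta$".

## V. Reduction to a replicator equation

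The parameter $\beta$ has a simple interpretation. Up to logarithms, the leading real parts are $N^{-1/2}$ apart and the leading left eigenvectors have norm $N^{1/4}$. A nonlinear force of relative size $g-1$ in a generic direction then changes growth rates by $(g-1)N^{-1/4}$. The ratio of this change to the spacing is about $\beta$.

### 1. Tuned connectivity

Fix $k\ge2$ and a real $k\times k$ matrix $\Gamma$. Let $\eta>0$ be small. We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le N^{C\eta}y$ for large $N$, with $C$ depending only on $k$. Finitely many such constants occur, and we take $\eta$ so small that $C\eta<\min(\nu,\delta/4)$ for all of them. Put
$$\gamma=N^{-1/2-\eta},\qquad \Theta=N^{1/2+2\eta},\qquad \sigma=N^{-1/4-C_0\eta},\qquad s=\beta\sigma N^{-1/4-\eta},$$
where $C_0$ is chosen in Appendix C.

Let $G(z)=(z-W)^{-1}$. The Wick product of vectors is
$$ {:}y_1\cdots y_l{:}\;=\sum_P(-1)^{|P|}\prod_{\{a,b\}\in P}\langle y_a,y_b\rangle\prod_{a\text{ unpaired}}y_a ,$$
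where $P$ runs over the partial pairings of $\{1,\dots,l\}$. It is symmetric and multilinear.

We call $W$ **tuned to $\Gamma$** if the following four conditions hold.

**(T1)** $W$ has simple eigenvalues $\mu_{\pm j}=\alpha_j\pm i\omega_j$, $1\le j\le k$. With $\alpha=\alpha_k$, they satisfy $N^{-1/2}\le\alpha-1\le N^{-1/2}\log N$ and $0\le\alpha_j-\alpha\le s$. Also
$$\Big|\sum_j m_j\omega_j\Big|\ge N^{-1/4-\eta}\quad\text{for integers with }0<\sum_j|m_j|\le4.\tag{3}$$

**(T2)** Their unit eigenvectors $r_j$, with $r_{-j}=\bar r_j$, satisfy $\langle r_i,r_j\rangle=\delta_{i,-j}+\tilde O(N^{-1/4})$. Let $\ell_j$ be the left eigenvectors with $\ell_j(r_j)=1$, and let $Q=1-\sum_{0<|j|\le k}r_j\ell_j$. Then $\|e^{\theta(W-\alpha)}Q\|\le N^2e^{-\gamma\theta}$ for $\theta\ge0$.

**(T3)** There is a norm with $\|r_j\|_*\le1$ and $\|y\|_\infty\lesssim\|y\|_*\le\sqrt N\|y\|$ for which the seminorm
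$$\|f\|_\circ=N^{-1/4}\sup_{\operatorname{Re}z=\alpha+1/\Theta}(1+N^{-2}|z|)\,\|WG(z)f\|_*+N^{1/4}\max_j|\ell_j(f)|$$
satisfies
$$\|f\|_\circ\lesssim N\|f\|,\qquad \|{:}y_1\cdots y_l{:}\|_\circ\lesssim\prod_a\|y_a\|_*\quad(3\le l\le11).\tag{4}$$

**(T4)** The numbers $c_{ji}=-(2-\delta_{ij})\,\mu_j\,\ell_j({:}r_jr_ir_{-i}{:})$, $1\le i,j\le k$, satisfy $|\operatorname{Re}c_{ji}-\sigma\Gamma_{ji}|\le2\sigma N^{-\eta}$.

**Proposition 3.** $W$ is tuned to $\Gamma$ with probability at least $\beta^{k-1}N^{-C\eta}$. With probability tending to one, $W+E$ is tuned for some $E$ of rank at most $2k$ with $\|E\|_2\le N^{-1/2}\log N$.

### 2. Competition among the leading modes

For tuned $W$ put $\epsilon=\alpha-1/g$, so that $\frac12\beta N^{-1/4}\le\epsilon\lesssim\beta N^{-1/4}$. Write
$$h=\sqrt\epsilon\Big(\sum_{0<|j|\le k}A_jr_j+w\Big),\qquad w=Qw,\qquad Y_0=2\sum_{j=1}^kA_jA_{-j}.$$
Our coordinates are the intensities $n_j=2A_jA_{-j}/Y_0$, the phases $\varphi_j=\arg A_j$, and $\mathbf e=(Y_0-1,w)$. The intensities lie in the simplex, on which the replicator field is
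$$V_\Gamma(n)_j=n_j\big[(\Gamma n)_j-n\cdot\Gamma n\big].$$

**Proposition 4.** Let $W$ be tuned and let $\mathcal K$ be a fixed compact subset of the open simplex. There are a norm on $\mathbf e$, a radius $e_0\lesssim\beta$, and a smooth state-dependent time change $d\theta=(1+o(1))dt$ with the following property. On $\{n\in\mathcal K,\ \|\mathbf e\|\le e_0\}$, the map over a window of $\theta$-length $\Theta$ is
$$n^+=n+\varsigma V_{\Gamma'}(n)+\mathcal E_1,\qquad \varphi^+=\varphi+\Lambda(n)+\mathcal E_2,\qquad \|\mathbf e^+\|\le e_0/2.\tag{5}$$
Here $\varsigma=\epsilon\sigma\Theta$, $\Gamma'=\Gamma+o(1)$, $\Lambda$ is affine, and
$$\mathcal E_a,\ \partial_{n,\varphi}\mathcal E_a\lesssim\beta^2,\qquad D\Lambda,\ \partial_{\mathbf e}\mathcal E_a,\ D\mathbf e^+\lesssim\beta .\tag{6}$$
Within the window, $n$ changes by $\tilde O(\beta)$.

### 3. Replicator equations with prescribed attractors

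Call a map $\Psi$ **$m$-expanding** on a trapping region $U$ if there is a continuous family of nondegenerate quadratic forms $\mathcal Q_x$, each with $m$ positive directions, such that
$$\mathcal Q_{\Psi x}(D\Psi\,v)>2\mathcal Q_x(v)\qquad(x\in U,\ v\ne0).$$

**Lemma 5.** For every target and $\kappa>0$ there are $k$, a matrix $\Gamma$, a compact set $U_\Gamma$ in the open simplex, and a smooth map $\pi_0$ with these properties:

- The time-one map $\Psi_\Gamma$ of $V_\Gamma$ sends $U_\Gamma$ into its interior.
- $\pi_0(\operatorname{int}U_\Gamma)=\operatorname{int}U$, and $|\pi_0\Psi_\Gamma-\Psi\pi_0|<\kappa$ on $U_\Gamma$.
- If $\Psi$ is $m$-expanding, so is $\Psi_\Gamma$.

For every $m$ there is an $m$-expanding target.

## VI. Lyapunov exponents and entropy rate of tuned networks

We now prove Theorems 1 and 2. Take $\Gamma$ from Lemma 5, using an $m$-expanding target for Theorem 1. By Proposition 3 it suffices to treat tuned $W$.

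Let $J=\lfloor1/\varsigma\rfloor$ and $\tau=J\Theta$, and let $\mathcal F$ be the map over $J$ windows. Note that $\beta\lesssim\varsigma\lesssim\beta$ and $\tau\lesssim N^{1/2}/\beta$.

### 1. Trapping and emulation

Choose $\mathcal K$ to be a neighborhood of the forward replicator orbits of $U_\Gamma$. The first equation in (5) is an Euler scheme with error $o(\varsigma)$ per step. After $(1+o(1))J$ windows, $n$ has therefore moved to $\Psi_\Gamma(n)+o(1)$, uniformly.

Hence $\mathcal F$ maps the compact set $\{n\in U_\Gamma,\ \|\mathbf e\|\le e_0\}$ into its interior $\mathcal U$. Each interval of original time of length $\tau$ contains $(1+o(1))J$ windows. The readout $\pi=\pi_0(n)$ thus proves Theorem 2.

### 2. Positive Lyapunov exponents

Rescale tangent vectors by $v=\delta n$, $v'=\beta^{1/2}\delta\varphi$ and $v''=\beta^{-1/4}\delta\mathbf e$. By (6), one window acts on a unit vector as
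$$v\mapsto(1+\varsigma DV_{\Gamma'})v+\tilde O(\beta^{5/4}),\qquad v'\mapsto v'+\tilde O(\beta^{3/2}),\qquad v''\mapsto\tilde O(\beta^{1/4}).$$
The first two errors are $o(\varsigma)$ and the third is $o(1)$. Gronwall's inequality gives
$$D\mathcal F=\operatorname{diag}(D\Psi_\Gamma,1,0)+o(1).$$
Thus $\tilde{\mathcal Q}=\mathcal Q_n(v)-|v'|^2-\|v''\|^2$ satisfies $\tilde{\mathcal Q}\circ D\mathcal F>2\tilde{\mathcal Q}$ on nonzero vectors. Vectors with $\tilde{\mathcal Q}>0$ grow at least like $2^{j/2}$ under $\mathcal F^j$, and at every point they include an $m$-dimensional subspace.

Undoing the time change adds a multiple of the flow direction to each tangent vector. The flow direction stays bounded, so it has $\tilde{\mathcal Q}\le0$. By compactness, the image of the cone $\{\tilde{\mathcal Q}\ge0\}$ makes an angle with it that is bounded below. The growth therefore persists in the original time, and $\lambda_m\ge1/(4\tau)$ throughout $\mathcal U$.

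### 3. Positive entropy rate

By compactness, $\tilde{\mathcal Q}\circ D\mathcal F\ge(2-c)\tilde{\mathcal Q}$ also holds for some $c>0$. Apply this to vectors whose $j$th image lies in an $(N-m)$-dimensional negative subspace. It shows that the $(m+1)$th singular value of $D\mathcal F^j$ is $O((2-c)^{j/2})$.

A uniform exponential gap between singular values implies a dominated splitting [18]. So the attracting set of $\mathcal F$ has such a splitting, with a uniformly expanded bundle $E^u$ of dimension $m$.

Crovisier, Yang and Zhang proved the following for such attracting sets [17]. For Lebesgue-almost every point of the basin, every limit $\mu$ of the empirical measures has entropy at least $\int\log|\det D\mathcal F|_{E^u}|\,d\mu$. Here that integral is at least $\frac m2\log2$. Averaging $\mu$ along the flow and applying Abramov's time-change formula gives entropy rate at least $m/(4\tau)$. This proves Theorem 1. ∎

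## VII. Discussion

### A. Summary

In the range (2), finite Gaussian networks have chaotic attractors with at least inverse-polynomial probability. Most networks lie within distance $N^{-1/2}\log N$ of one that does. The same holds for the emulation of any target, at the price of a slow time scale.

### B. Relation to previous work

The theories of [1,3,4] describe typical networks at fixed $g$ as $N\to\infty$. The derivation in [3] explicitly assumes an exchange of limits. The rigorous mean-field limits of [7] concern bounded times. We know of no earlier inverse-polynomial lower bound on the probability that (1) is chaotic on an open set.

Suitably designed networks can approximate arbitrary dynamics [8,9]. Low-rank changes can also shape the dynamics of random networks [10,11]. Those changes have norm of order one, whereas ours have norm at most $N^{-1/2}\log N$.

Universality of Lotka–Volterra and replicator dynamics is known in other forms [12], and the equivalence of the two is classical [13]. We prove Lemma 5 because we need a robust trapping region. The quadratic-form criterion follows Lewowicz [20]. Revealing a random matrix one vector at a time is a technique of Bolthausen, adapted to Haar matrices by Rangan, Schniter and Fletcher [16].

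### C. Outlook

We give no useful bound on $k$ or on the volume of the basin. The role of $\beta$ suggests that chaos becomes common when $g-1$ is of order $N^{-1/4}$, up to logarithms, whereas the numerical fit in [2] gives $N^{-1/2}$. Our lower bounds do not decide this question.

## Appendix: Overview

We first bound the resolvent (A) and construct the norm in (T3) (B). We then prove Proposition 3 (C), Proposition 4 (D) and Lemma 5 (E). An event holds *overwhelmingly* if it fails with probability $O(N^{-D})$ for every $D$.

## Appendix A: Resolvent near the rightmost eigenvalues

Let $I(t)=t-1-\log t$ and $\mathcal R=\{\operatorname{Re}z\ge1+\sqrt{(1-\eta)\log N/(8N)}\}$. For $z=a+ib$ we have $\Delta:=|z|^2-1\ge2(a-1)+b^2$. Hence
$$\int_{\mathcal R}e^{-(1-o(1))NI(|z|^2)}\,da\,db\le N^{-1+\eta/2}.\tag{A1}$$
The *grid* is $N^{-10}\mathbb Z[i]$.

**Lemma A.** With probability tending to one, the following hold.

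(i) $\|G(z)\|_2+|\operatorname{tr}WG(z)|\lesssim N^{3/4}$ whenever the disc of radius $\gamma$ around $z$ lies in $\mathcal R$ and contains no eigenvalue.

(ii) At each grid point $z\in\mathcal R$ with $\Delta\le N^{-1/2+\eta}$, every matrix $R$ of rank at most $4k$ satisfies $\|G(z)-R\|_2\ge N^{3/4-2\eta}$.

*Proof.* **A density bound.** Fix $z\in\mathcal R$ with $|z|\le5$. Let $\xi$ have independent standard Gaussian real and imaginary parts. Let the columns of $X\in\mathbb R^{N\times2}$ be the real and imaginary parts of $G(z)\xi$. With $Z=\begin{pmatrix}a&b\\-b&a\end{pmatrix}$, the density of $X$ is
$$(2\pi)^{-N}\,\mathbb E\big[e^{-\|XZ-WX\|_2^2/2}\,|\det(z-W)|^2\big].$$
By rotation invariance we may take $X=\sqrt N(\sqrt{s_1}e_1,\sqrt{s_2}e_2)$ with $s_1\ge s_2$. Put $v_j=1/(1+s_j)$, $u_j=1-v_j$ and $\chi=(v_2-v_1)^2/(v_1v_2)$. The exponential factor has expectation
$$(v_1v_2)^{N/2}\exp\big(-\tfrac N2[\,|z|^2(u_1+u_2)+b^2\chi\,]\big).$$

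After tilting by this factor, the entries of $W$ remain independent. Columns $j=1,2$ have variance $v_j/N$. The mean vanishes outside the top $2\times2$ block, where it is $\bar W_{ij}=Z_{ij}\sqrt{s_is_j}\,v_j$.

Expand the determinant in minors of the centered matrix. These are orthogonal in $L^2$, and
$$\sum_n\binom{N-2}{n}(n+l)!\,N^{-n}|z|^{-2n}\le C\Delta^{-l-1}\qquad(l=0,1,2).$$
So the tilted mean of $|\det(z-W)|^2$ is at most
$$\frac{C|z|^{2N}}{\Delta}\Big[|\det(z-\bar W)|^2+\frac1{N\Delta}\sum_{i,j}v_{3-j}|(z-\bar W)_{ij}|^2+\frac{v_1v_2}{N^2\Delta^2}\Big].$$
We have $\det(z-\bar W)=z[av_1v_2+ib(1-u_1u_2)]$, and the sum is at most $Cv_2(b^2+v_1v_2)$. Since $\Delta\ge N^{-1/2}$, the bracket is at most $Cv_2\hat v(b^2+v_1\hat v)$, where $\hat v=v_2+N^{-1/2}$.

The measure $(2\pi)^{-N}dX$ projects to $c_N(s_1s_2)^{(N-3)/2}(s_1-s_2)\,ds_1ds_2$. Normalizing the standard Gaussian gives $c_N\le Ce^NN^{3/2}$. Therefore $(v_1,v_2)$ has density at most
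$$CN^{3/2}\,\frac{v_2-v_1}{(v_1v_2)^{3/2}}\,\frac{v_2\hat v(b^2+v_1\hat v)}{\Delta}\,e^{-Nb^2\chi/2}\,\psi(v_1)\psi(v_2),\tag{A2}$$
where
$$\psi(v)=(1-v)^{-3/2}e^{-\frac N2I(|z|^2(1-v))}\le Ce^{-cN(v-\Delta/|z|^2)^2}.$$

**The upper tail.** Let $t\ge1$. We integrate (A2) over $v_1\le N^{-1/2}t^{-2}$, in two regions.

On $v_2\le2v_1$ we have $\hat v\le3N^{-1/2}$ and $\int(v_2-v_1)e^{-Nb^2\chi/2}dv_2\le Cv_1^2/(1+Nb^2)$. Since $v_2=o(\Delta)$, this region contributes at most $Ct^{-2}e^{-(1-o(1))NI(|z|^2)}$.

On $v_2>2v_1$ we have $\chi\ge v_2/(4v_1)\ge\frac12$, so $b^2e^{-Nb^2\chi/4}\le Cv_1/(Nv_2)$. There (A2) is at most
$$CN^{3/2}\Delta^{-1}(v_1v_2)^{-1/2}\hat v^3e^{-Nb^2/8}\psi(v_1)\psi(v_2).$$
This region contributes at most $Ct^{-1}e^{-cN\Delta^2-Nb^2/8}$.

Given $W$, the Paley–Zygmund inequality shows that $|G\xi|\ge\|G\|_2$ with probability at least $1/12$. Also $|G\xi|^2\le2N/v_1$. Hence $\mathbb P(\|G(z)\|_2>2tN^{3/4})\le C/t$. By (A1), the integral of this probability over $\mathcal R\cap\{|z|\le5\}$ is at most $N^{-1+\eta}/t$.

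**Part (i).** The expected integral of $\log_+(\|G\|_2/N^{3/4+4\eta})$ over that set is therefore $O(N^{-1-3\eta})=o(\gamma^2)$. The integrand is subharmonic away from eigenvalues. Markov's inequality and the mean-value inequality bound $\|G\|_2$ for $|z|\le4$. For $|z|\ge4$, use $\|W\|\le3$.

For the trace, the vector $Ge_i$ is annihilated by all rows of $z-W$ except the $i$th. Its direction is thus independent of row $i$ of $W$. Overwhelmingly, $|(WG)_{ii}|\le N^{\eta-1/2}|Ge_i|$, and so $|\operatorname{tr}WG|\le N^\eta\|G\|_2$. Apply this at all grid points with $|z|\le N+1$ and extend by the resolvent identity. For $|z|>N$ the bound is trivial.

**Part (ii).** By (A2), the event $v_1\ge N^{-1/2+2\eta}$ has probability at most $e^{-N^\eta}$. So does the event $|G\xi|\le\frac12N^{3/4-\eta}$.

Suppose that $\|G\|\le N^{100}$ and (ii) fails at $z$. Then the latter event has conditional probability at least a fixed power of $1/N$: it suffices to make $\xi$ smaller than $N^{-100}$ along the top $4k$ singular directions and to apply Markov's inequality to the rest. So this situation is overwhelmingly unlikely. Finally, the upper tail bound gives $\|G\|\le N^{100}$ at all the grid points concerned, with probability tending to one. ∎

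## Appendix B: A norm adapted to the nonlinearity

**Lemma B.** Let $O$ be a Haar orthogonal matrix. Fix at most $N^{20}$ vectors $x$ with $\|x\|\le1$, and at most $N^{20}$ matrices $A$ with $\|A\|_2\le\sqrt N$ and $|\operatorname{tr}A|\le\sqrt N$. Overwhelmingly, there is a norm such that, for all these $x$ and $A$,
$$\|Ox\|_*\le1,\qquad N^{-\eta}\|y\|_\infty\le\|y\|_*\le\sqrt N\|y\|,$$
$$\|OAO^\top{:}y_1\cdots y_l{:}\|_*\le N^\eta\prod_a\|y_a\|_*\qquad(3\le l\le11).$$

*Proof.* Add the vectors $\sqrt Ne_i$ to the list. Consider rooted trees with values defined as follows. A leaf has value $Ox$. An internal node whose children have values $y_1,\dots,y_l$ has value $OAO^\top{:}y_1\cdots y_l{:}$.

**Trees of bounded size.** Write $X\prec Y$ if, for every $c>0$, $|X|\le N^cY$ overwhelmingly. We show that the value of a tree of bounded size satisfies $\|y\|_\infty\prec1$. By multilinearity we may take all $x$ and $A$ real.

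Evaluate the tree from its leaves, revealing $O$ only when it is applied. At each stage we know orthonormal vectors $u_i$ and their images $v_i=Ou_i$. Given these, $O$ is Haar distributed between the orthogonal complements.

Applying $O$ adds, by Gram–Schmidt, a pair with $\|v_i-\zeta_i\|\prec N^{-1/2}$. Applying $O^\top$ adds a pair with $\|u_i-\xi_i\|\prec N^{-1/2}$. Here all the $\zeta_i$ and $\xi_i$ are independent standard Gaussian vectors.

We claim that every value is $Ox'$ with
$$\|x'\|\prec1,\qquad \langle x',\xi_i\rangle\prec N^{-1/2}\ \text{ for all }\xi_i\text{ revealed so far}.\tag{B1}$$
This holds for leaves. It implies
$$Ox'=\sum_ic_i\zeta_i+e,\qquad c_i\prec1,\qquad\|e\|\prec N^{-1/2},\tag{B2}$$
and hence $\|Ox'\|_\infty\prec1$.

Suppose that the children of a node satisfy (B2), and let $f$ be their Wick product. Up to an error of norm $\prec N^{-1/2}$, $f$ is a combination of entrywise Hermite polynomials of degree $l$ in the $\zeta_i$, with coefficients $\prec1$. These polynomials are orthogonal to linear functions, so $\langle f,\zeta_i\rangle\prec N^{-1/2}$. Consequently
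$$O^\top f=\sum_ib_i\xi_i+e',\qquad b_i\prec1,\qquad\|e'\|\prec N^{-1/2}.$$
Gaussian concentration and the assumptions on $A$ give
$$\|A\xi_i\|\prec1,\qquad\|A^\top\xi_i\|\prec1,\qquad\langle A\xi_i,\xi_j\rangle\prec N^{-1/2}.$$
Also $\|Ae'\|\le\sqrt N\|e'\|\prec1$ and $\langle Ae',\xi_j\rangle=\langle e',A^\top\xi_j\rangle\prec N^{-1/2}$. Thus $x'=AO^\top f$ satisfies (B1).

**Trees of any size.** Let $n_0=\lceil1/\eta\rceil$. By a union bound, overwhelmingly every tree with at most $11n_0$ internal nodes has $\|y\|_\infty\le N^\eta$. On this event, every tree with $n$ internal nodes has
$$\|y\|_\infty\le N^{\eta(n+1)}.\tag{B3}$$
Indeed, a larger tree has a full subtree with between $n_0$ and $11n_0$ internal nodes. Expand its value in the leaves $\sqrt NOe_i$. The absolute values of the coefficients sum to at most $N^{1/2+\eta}\le N^{\eta n_0}$. Now (B3) follows by multilinearity and induction on $n$.

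**The norm.** Let $\|y\|_*$ be the infimum of $\sum_T|c_T|N^{\eta n(T)}$ over finite expansions $y=\sum_Tc_Ty_T$ in tree values. The lower bound is (B3). The upper bound follows from the basis leaves. The product bound follows by joining trees at a new root. ∎

## Appendix C: Probability of tuned connectivity

We use two known results.

*Rightmost eigenvalues* [14]. Let $L=\frac12(\log N-5\log\log N-\log(2\pi^4))$, and write the eigenvalues as
$$1+\sqrt{\frac L{4N}}+\frac{x}{\sqrt{4LN}}+\frac{iy}{(LN)^{1/4}}.$$
On each set $\{x\ge x_0,\ y\ge0\}$, the points $(x,y)$ converge to a Poisson process with intensity $\pi^{-1/2}e^{-x-y^2}$.

*Partial Schur decomposition* [15]. Mark $k$ eigenvalues $\mu_j=\alpha_j+i\omega_j$ with $\omega_j>0$, and write
$$W=O\begin{pmatrix}B&M\\0&T\end{pmatrix}O^\top .$$
Here $B$ is block upper triangular, with diagonal blocks $\begin{pmatrix}\alpha_j&b_j\\-b_j'&\alpha_j\end{pmatrix}$, where $b_j,b_j'>0$ and $b_jb_j'=\omega_j^2$. Put $t_j=b_j-b_j'$ and $\varrho(z)=e^{-N|z|^2}|\det(z-T)|^2$. Iterating Edelman's formula, the law of $W$ summed over markings has density proportional to
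$$\prod_j\frac{\omega_j|t_j|e^{-Nt_j^2/2}}{\sqrt{t_j^2+4\omega_j^2}}\,\varrho(\mu_j)\prod_{i<j}|\mu_i-\mu_j|^2|\mu_i-\bar\mu_j|^2.\tag{C1}$$
The reference measure is Lebesgue for $(\alpha_j,\omega_j,t_j)$, Haar for $O$, and independent $\mathcal N(0,1/N)$ for all remaining entries. Edelman's eigenvalue density also shows that nonreal eigenvalues have intensity at most $(N/\pi)e^{-NI(|z|^2)}$ for $|z|\ge1$.

We mark the $k$ rightmost pairs. The leftmost of them is $\mu_k$, and the others are in random order. Put $\alpha=\alpha_k$, $z_j=\alpha+i\omega_j$ and $G_T(z)=(z-T)^{-1}$.

### 1. Typical properties

Let $d_N=K_N(N\log N)^{-1/2}$, with $K_N\to\infty$ slowly enough. The following hold with probability tending to one.

**(P1)** $\alpha-1\sim\sqrt{\log N/(8N)}$, $\alpha_j-\alpha\le d_N$, $\omega_j\le N^{-1/4}$, and (3) holds. The spectrum of $T$ lies in $\{\operatorname{Re}z\le\alpha-5\gamma\}$ and is farther than $4d_N$ from each $\mu_j$. This follows from the Poisson limit.

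**(P2)** $\|T\|\le3$, and $B$ is within $N^{\eta-1/2}$ of the normal matrix $\bigoplus_j\begin{pmatrix}\alpha_j&\omega_j\\-\omega_j&\alpha_j\end{pmatrix}$. This follows from $\|W\|\le3$ and (C1).

**(P3)** $\|G_T(z)\|_2+|\operatorname{tr}TG_T(z)|\lesssim N^{3/4}$ for $\operatorname{Re}z\ge\alpha-3\gamma$. Use Lemma A(i) on the boundary line and the maximum principle.

**(P4)** $\|G_T(z_j)-R\|_2\ge\frac12N^{3/4-2\eta}$ for all $R$ of rank at most $2k$. Use Lemma A(ii) at the nearest grid point, noting that $O^\top GO-0\oplus G_T$ has rank at most $2k$.

**(P5)** The average of $\varrho$ over the disc of radius $4d_N$ around $\mu_j$ is at most $N^{2\eta}\varrho(\mu_j)$.

To prove (P5), use (C1) with one mark. Sum the ratio of disc average to central value over all eigenvalues with imaginary part above $N^{-1/3}$ whose disc lies in $\mathcal R$. The denominator cancels the factor $\varrho$ in (C1), and the weight in $\omega$ varies by a factor $1+o(1)$ across a disc.

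The expected sum is therefore at most twice the expected number of nonreal eigenvalues in $\mathcal R$. By (A1), this is at most $N^\eta$. Apply Markov's inequality. Passing to $k$ marks removes factors from $\varrho$ that are constant on the disc up to $1+o(1)$, by (3).

### 2. Aligning the real parts

On the disc in (P5), $\varrho(z)=e^{-N|z-\mu_j|^2}e^{u(z)}$ with $u$ harmonic. The Gaussian factor is $1-o(1)$. The mean-value inequality gives $u\le u(\mu_j)+\log(5N^{2\eta})$ within radius $2d_N$. Harnack's inequality then gives
$$\varrho(z)\ge N^{-5\eta}\varrho(\mu_j)\qquad(|z-\mu_j|\le d_N).\tag{C2}$$

Condition on all coordinates except $\alpha_1,\dots,\alpha_{k-1}$. With probability tending to one, (P1)–(P5) have conditional probability at least $\frac12$. Some point satisfying them then has conditional density at least $\frac12d_N^{-(k-1)}$.

Compare the density at this point with its values on the cube $(\alpha,\alpha+s)^{k-1}$, using (C1), (C2) and (3). The cube has conditional probability at least
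$$N^{-5k\eta}(s/d_N)^{k-1}\ge\beta^{k-1}N^{-C\eta}.\tag{C3}$$
Moving the $\alpha_j$ into the cube gives (T1) and preserves (P2)–(P4).

By (P2) and (3), the eigenvector $r_j$ and the left eigenvector $l_j$ of $B$ lie within $\tilde O(N^{-1/4})$ of
$$r_j^0=\sqrt{N/2}\;O(e_{2j-1}+ie_{2j}),\qquad l_j^0=(e_{2j-1}-ie_{2j})^\top/\sqrt2 .$$
Writing $O^\top f=\sqrt N(f^\parallel,f^\perp)$ according to the blocks, we have
$$\ell_j(f)=l_j\big(f^\parallel+MG_T(\mu_j)f^\perp\big).\tag{C4}$$

### 3. Prescribing the payoff matrix

Put $f_{ji}={:}r_j^0r_i^0\bar r_i^0{:}$ and
$$\mathcal L_{ji}(M)=-(2-\delta_{ij})\operatorname{Re}\big[l_j^0MG_T(z_j)f_{ji}^\perp\big].$$
These linear functionals do not depend on $\alpha_1,\dots,\alpha_{k-1}$. Let $\Sigma$ be their covariance with respect to $M$. We claim that, with probability tending to one,
$$N^{-1/4-C\eta}\le\Sigma^{1/2}\le N^{-1/4+C\eta}.\tag{C5}$$
The rows $l_j^0M$ are independent circular complex Gaussian vectors with entry variance $1/N$. So it suffices to show, for each $j$, that the matrix with columns $G_T(z_j)f_{ji}^\perp$ has singular values between $N^{1/4-C\eta}$ and $N^{1/4+C\eta}$.

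As in Appendix B, $f_{ji}$ is approximated by the vector with entries $Z_j(|Z_i|^2-1-\delta_{ij})$, for independent standard complex Gaussians $Z_i$. Also $|f_{ji}^\parallel|\prec N^{-1/2}$. For fixed $j$, the $2k$ real and imaginary parts of the $f_{ji}^\perp$ thus have a Gram matrix with a positive definite limit.

Given the first $2k$ columns of $O$, this configuration is uniformly rotated. It can therefore be written as $N^{-1/2}XS$, where $X$ has $2k$ independent standard Gaussian columns and $S$, $S^{-1}$ are bounded with probability tending to one. The upper bound now follows from (P3).

For the lower bound, condition on all columns of $X$ but one. By (P4) and the Gaussian small-ball bound, the corresponding column of $G_T(z_j)X$ is at distance at least $N^{3/4-3\eta}$ from the span of the others, with probability tending to one. This proves (C5).

Write $\mathcal L=\Sigma^{1/2}\zeta$, where $\zeta$ consists of $k^2$ orthonormal coordinates of $\sqrt NM$. Choose $C_0$ larger than the constant in (C5). The set
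$$\{\zeta:\ |\mathcal L-\sigma\Gamma|\le\sigma N^{-\eta}\}\tag{C6}$$
then lies in the unit ball and has Gaussian measure at least $N^{-C\eta}$.

### 4. The remaining conditions

Fix $B$ and $T$ as obtained in step 2. We show that the following bounds hold overwhelmingly in $(M,O)$.

Gaussian concentration on the grid gives $\|M\|\le2$ and $\|MG_T(z)\|_2\lesssim N^{1/4}$ for $\operatorname{Re}z\ge\alpha-2\gamma$. By (C4), $\|r_j\ell_j\|_2\lesssim N^{1/4}$. The block formula for $G$ gives
$$\|G(z)\|_2+|\operatorname{tr}WG(z)|\lesssim N^{3/4}$$
on the lines $\operatorname{Re}z=\alpha-\gamma$ and $\operatorname{Re}z=\alpha+1/\Theta$. A contour integral around the spectrum of $T$ now gives (T2).

Conditionally on $M$, apply Lemma B to the vectors $O^\top r_j$ and to the conjugates by $O^\top$ of
$$N^{1/4-C\eta}r_j\ell_j,\qquad N^{-1/4-C\eta}WG(z).$$
Here $z$ runs through an $N^{-10}$-net of the second line with $|z|\le N^2$. Other $z$ are covered by $\|y\|_*\le\sqrt N\|y\|$, together with the resolvent identity or, for $|z|>N^2$, the bound $\|WG(z)\|\le10/|z|$. This gives (T3).

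Finally, let $f$ be any cubic Wick product of the $r_j^0$ and their conjugates. For a fixed matrix $A$ we have $|MAf^\perp|\prec\|A\|_2/N$. Cauchy's estimate and (P3) give $\|G_T(\mu_j)-G_T(z_j)\|_2\lesssim\beta N^{3/4}$. Substituting into (C4) yields
$$\operatorname{Re}c_{ji}=\mathcal L_{ji}+\tilde O(\beta N^{-1/4}).$$
Hence (C6) implies (T4).

### 5. Proof of Proposition 3

Freeze all coordinates except $\alpha_1,\dots,\alpha_{k-1}$ and $\zeta$. These two groups are conditionally independent. Combine (C3) and (C6), and apply Markov's inequality to the exceptional event of step 4. For frozen coordinates in a set of probability $1-o(1)$, the matrix is tuned with conditional probability at least $\beta^{k-1}N^{-C\eta}$. This is the first assertion.

In particular, a tuned matrix with the same frozen coordinates exists. In the Schur basis it differs from $W$ only in the first $2k$ rows. The difference has Frobenius norm at most $\sqrt{2k}\,d_N+(|\zeta|+1)/\sqrt N$. This is the second assertion. ∎

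## Appendix D: Dynamics over one time window

### 1. Removing the mean gain

Expand the Taylor polynomial of $\tanh$ of degree 11 in Wick products. With $q=\langle h,h\rangle$,
$$\tanh h=a(q)h+R(h),\qquad R(h)=\sum_{l=3,5,\dots,11}b_l(q)\,{:}h^l{:}+O(h^{13}).$$
Here $a(q)=1-q+O(q^2)$ and the $b_l$ are polynomials, with $b_3(0)=-\frac13$.

Set $d\theta=g\,a(q)\,dt$. Write $1/(ga(q))=1/g+q\,\phi(q)$, so that $\phi(q)=1+O(\epsilon+|q|)$. Put $h=\sqrt{\epsilon p}\,y$ with $p=1/(1+\chi)$, and let $Y=\langle y,y\rangle$. Then (1) is solved by
$$y'=(W-\alpha)y+WF,\qquad \chi'=2\epsilon\big(Y\phi(q)-1-\chi\big),\qquad\chi(0)=0,\tag{D1}$$
where $q=\epsilon pY$ and $F=R(\sqrt{\epsilon p}\,y)/(a(q)\sqrt{\epsilon p})$.

### 2. Estimates in a Fourier algebra

For a function on $[0,\Theta]$, let $[y]$ be the infimum of $\int\|c(\omega)\|\,d\mathfrak m(\omega)$ over representations $y(\theta)=\int e^{i\omega\theta}c(\omega)\,d\mathfrak m(\omega)$ with $\mathfrak m$ a positive measure. A subscript indicates the norm used for $c$. This path norm is complete and dominates the supremum norm. Multilinear bounds carry over to it.

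For bounded $[y]_*$ and $[\chi]\le\frac12$, the function $F$ is holomorphic in $(y,\chi)$, and (4) gives
$$[F]_\circ\lesssim\epsilon,\qquad \big[F+\tfrac13\epsilon p\,{:}y^3{:}\big]_\circ\lesssim\epsilon^2.\tag{D2}$$
The Taylor remainder contributes $\tilde O(N\epsilon^6)$, which suffices because $\epsilon\le N^{-1/4}$.

Let $\mathcal DF(\theta)=\int_0^{\min(\theta,\Theta)}e^{(\theta-\theta')(W-\alpha)}WF(\theta')\,d\theta'$. We claim that
$$[\mathcal DF]_*+[Q\mathcal DF(\Theta+\cdot)]_*\lesssim N^{1/4}[F]_\circ.\tag{D3}$$
It suffices to take $F=e^{i\omega\theta}f$. Laplace inversion gives
$$\mathcal DF(\theta)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/\Theta}e^{z\theta}\,\frac{1-e^{-\Theta(z-i\omega)}}{z-i\omega}\,WG(\alpha+z)f\,dz .$$
Both $WG(\alpha+z)f$ and its image under $Q$ have $*$-norm $\lesssim N^{1/4}\|f\|_\circ/(1+N^{-2}|z|)$. Integration against $|z-i\omega|^{-1}$ costs a factor $O(\log N)$, uniformly in $\omega$. Since $[e^{\theta/\Theta}]=O(1)$, (D3) follows.

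The operator $\mathcal Cu(\theta)=2\epsilon\int_0^\theta e^{-2\epsilon(\theta-\theta')}u(\theta')\,d\theta'$ has norm at most 2. This is seen on exponentials, using $[e^{-2\epsilon\theta}]\le1$.

Define
$$\|\mathbf e\|=|Y_0-1|+[e^{\theta(W-\alpha)}w]_* .$$
The last term and $\|w\|$ bound each other up to fixed powers of $N$. This follows from (T2), (T3), and the bound on the Fourier norm by the $C^2$ norm. Since $\gamma\Theta=N^\eta$, free evolution for a time of at least $\Theta/2$ makes $w$ smaller than any power of $N$.

### 3. Solving the equations

Allow complex initial data with $|A_j|<2$ and $\|\mathbf e\|<\rho:=N^{-C_1\eta}$. Let $y^{\rm lin}=e^{\theta(W-\alpha)}y(0)$ and $y^0=\sum_jA_je^{i\omega_j\theta}r_j$, where $\omega_{-j}=-\omega_j$. By (T1), (T2) and $\beta\ge N^{-1/4}$,
$$[y^{\rm lin}-y^0]_*\lesssim\|\mathbf e\|+\beta,\qquad[\langle y^0,y^0\rangle-Y_0]\lesssim\beta .$$

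System (D1) is the fixed-point equation
$$y=y^{\rm lin}+\mathcal DF,\qquad\chi=\mathcal C(Y\phi-1).$$
For $C_1$ large, the right side preserves the set $\{[y-y^{\rm lin}]_*\le\rho,\ [\chi]\le\frac14\}$. By (D2), (D3) and Cauchy's estimate, its first component has Lipschitz constant $\tilde O(\beta)$. Its second component has Lipschitz constant $\tilde O(1)$ in $y$ and $\tilde O(\epsilon)$ in $\chi$.

It is therefore a contraction in the norm $[y]_*+\beta^{1/2}[\chi]$. The solution is holomorphic in the initial data, and
$$[y-y^{\rm lin}]_*\lesssim\beta,\qquad[\chi]\lesssim\|\mathbf e\|+\beta,\qquad\big[F+\tfrac\epsilon3{:}(y^0)^3{:}\big]_\circ\lesssim\epsilon(\|\mathbf e\|+\beta).$$

### 4. Proof of Proposition 4

Apply $\ell_j$ to (D1). Throughout the window, $\ell_jy=e^{i\omega_j\theta}A_j+\tilde O(\beta)$.

By (3), the only terms of ${:}(y^0)^3{:}$ with frequency $\omega_j$ have indices $\{j,i,-i\}$. Their multiplicity is 6 for $i\ne j$ and 3 for $i=j$. Every other term integrates to $\tilde O(\epsilon)=\tilde O(\beta^2)$. Hence
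$$\ell_jy(\Theta)=e^{i\omega_j\Theta}A_j\Big(1+\Theta(\alpha_j-\alpha)+\epsilon\Theta\sum_{i=1}^kc_{ji}A_iA_{-i}\Big)+\tilde O\big(\beta\|\mathbf e\|+\beta^2\big).\tag{D4}$$
The formula for $-j$ has conjugate coefficients.

On $[\Theta/2,\Theta]$ we have $Y\phi=Y_0+\tilde O(\beta)$. Since $\epsilon\Theta\ge N^{2\eta}$, it follows that $p(\Theta)=1/Y_0+\tilde O(\beta)$. The new coordinates are $A_j^+=\sqrt{p(\Theta)}\,\ell_jy(\Theta)$ and $w^+=\sqrt{p(\Theta)}\,Qy(\Theta)$. By (D3), $\|\mathbf e^+\|\lesssim\beta$. Let $e_0$ be twice this bound.

Equation (D4) now gives (5), with
$$\Gamma'_{ji}=\frac{\operatorname{Re}c_{ji}}{\sigma}+\frac{2(\alpha_j-\alpha)}{\epsilon\sigma},\qquad\Lambda_j(n)=\omega_j\Theta+\frac{\epsilon\Theta}2\sum_i\operatorname{Im}c_{ji}\,n_i .$$
By (T1) and (T4), $\Gamma'=\Gamma+o(1)$. The error bounds hold for $(n,\varphi)$ in a fixed complex neighborhood and for $\|\mathbf e\|<\rho$. Cauchy's estimate gives (6). ∎

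## Appendix E: Construction of the payoff matrix

Two operations preserve a trapping region, a strict tolerance bound, and the $m$-expanding property.

1. A sufficiently small $C^1$ perturbation of the time-one map.
2. An extension $(x,x')\mapsto(\Psi x,\psi(x,x'))$ that maps a compact set $U\times U'$ into its interior and has $\|\partial_{x'}\psi\|\le1$.

For the second, use the form $\mathcal Q(v)-c|v'|^2$ with $c$ small, and the bound $|D\psi(v,v')|^2\le\frac32|v'|^2+C|v|^2$. We pass from the target to a replicator equation by these operations and changes of coordinates.

**Adding a rotation.** After an extension we may assume that $d$ is even, so $\mathbb R^d=\mathbb C^{d/2}$. For $Z=(Z_0,Z')\in\mathbb C^{1+d/2}$ with $Z_0\ne0$, define a field $\mathcal V$ as follows. The ratio $Z'/Z_0$ follows the target, $\log|Z_0|$ decays at unit rate, and $\arg Z_0$ is constant. This is an extension, and it commutes with $Z\mapsto e^{i\varphi}Z$.

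Let $\Omega\in2\pi\mathbb N$, and let $\hat{\mathcal V}$ be $C^1$-close to $\mathcal V$ on a rotation-invariant compact neighborhood of the orbits. In the rotating frame one sees that $\dot Z=i\Omega Z+\hat{\mathcal V}(Z)$ has a time-one map $C^1$-close to that of $\mathcal V$, uniformly in $\Omega$.

We may take $\hat{\mathcal V}=\sum_jv_j\log s_j(Z)$, with constant vectors $v_j$ and real affine functions $s_j$ that are positive on a large ball. Such sums are $C^1$-dense, because differentiating $\log(1+t\,b\cdot Z)$ at $t=0$ produces all powers of linear forms.

**Adding fast variables.** Consider
$$\dot Z=i\Omega\xi,\qquad\dot y_j=\Omega'\big(s_j(\xi)-e^{y_j}\big),\qquad\xi=Z+\frac1{i\Omega}\sum_jv_jy_j .$$
Fix a large box for $y$, and then take $\Omega$ large. At frozen $Z$, the $y$-equation points into the box and is contracting. Its equilibrium $y(Z)$ is $C^1$-close to $(\log s_j(Z))_j$.

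Let $\Omega'\to\infty$. By singular perturbation theory [19], the time-one map converges in $C^1$ to $(Z,y)\mapsto(Z^+,y(Z^+))$. Here $Z^+$ is the time-one image under $\dot Z=i\Omega Z+\sum_jv_jy_j(Z)$. This limit is an extension, so a large finite $\Omega'$ works.

**Passing to Lotka–Volterra form.** In the coordinates $(\xi,y)$, the vector field is affine in $\xi$ and the $e^{y_j}$. On the right side, replace each real coordinate $\xi_a$ by $(e^{\rho\xi_a}-1)/\rho$ with $\rho$ small. This is a small $C^1$ perturbation. The positive variables $x=(e^{\rho\xi_a},e^{y_j})$ then satisfy $\dot x_j=x_j(b_j+\sum_iB_{ji}x_i)$ for some constants $b_j,B_{ji}$. Let $k-1$ be their number.

**Passing to replicator form.** For $i,j<k$ put $\Gamma_{ji}=B_{ji}/\rho'$ and $\Gamma_{jk}=b_j$, and let the last row of $\Gamma$ vanish. In the coordinates $x_j=n_j/(\rho'n_k)$, the replicator field is the Lotka–Volterra field divided by $1+\rho'\sum_ix_i$. For small $\rho'$ this is another small perturbation. The readout is $\pi_0=Z'/Z_0$, with any added coordinate discarded.

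**An expanding target.** Take the suspension flow of the product of $m$ copies of the torus automorphism $\begin{pmatrix}2&1\\1&1\end{pmatrix}$. In its standard metric, the time-one map stretches $m$ directions by $(3+\sqrt5)/2$ and stretches no complementary direction. It is $m$-expanding for the form $|v^u|^2-|v^c|^2-|v^s|^2$.

The manifold is parallelizable, so it embeds in some $\mathbb R^d$ with trivial normal bundle. Contracting the normal directions is an extension and gives the required target. This proves Lemma 5. ∎
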